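\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lab}{\operatorname{lab}}
\newcommand{\gate}{\operatorname{gate}}
\newcommand{\cut}{\operatorname{cut}}

\title{How Often Must a Stochastic Second-order Method Resample?\\
A Threshold at the Square Root of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sub-sampled trust region and cubic regularization methods can find an
$(\eps,\sqrt\eps)$-second-order stationary point of a non-convex finite sum in
$\mathcal O(\eps^{-3/2})$ iterations, drawing a new sub-sample in each one. We ask how many
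distinct sub-samples are needed when old ones may be evaluated again. Consider $n$ components on
$\R^d$ with bounded gradients and bounded, Lipschitz Hessians, and a randomized method that uses
$N$ of them in $Q$ evaluations of sub-sample averages. We prove that if $n\ge2N\eps^{-3/2}$ and
$d\ge\tilde\Omega(\eps^{-3}QN^2)$, then $\tilde\Omega(\eps^{-3/2})$ distinct sub-samples are
necessary in the worst case. The sub-samples may overlap, may be chosen adaptively, and may have
any size up to $N$. The power of $N$ is optimal, because one fixed sub-sample of size
$\tilde{\mathcal O}(\sqrt d\,\eps^{-3})$ suffices with $\mathcal O(\eps^{-2})$ evaluations. Thus,
up to factors polynomial in $1/\eps$ and $Q$, the sample budget has a threshold at $\sqrt d$.
Below it, reuse saves only logarithmic factors in the number of sub-samples. Above it, no
resampling is needed.
\end{abstract}

\section{Introduction}
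We study the non-convex finite-sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x)
\end{equation}
when $n$ is so large that only a small part of the sum can be read. Stochastic trust region and
cubic regularization methods replace the value, gradient and Hessian of $f$ by averages over
sub-samples \cite{xu,kohler,tripuraneni}. Liu, Liu, Hsieh and Tao \cite{liu} sub-sample all three
quantities. They advocate batches of fixed size that are redrawn in every iteration, and compare
them in experiments with growing batches and with full gradients.

Their algorithms also contain a small amount of reuse. Near a stationary point, the sub-sample
that produced the gradient is evaluated again, at the trial point, to decide whether to accept the
step. One would like to go much further. A batch that is already in memory could serve for many
iterations, and a very large batch might serve for all of them. The obstacle is that the iterates
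then depend on the batch, so concentration at a fixed point no longer applies. It is not clear
whether this is a weakness of the analysis or of the methods. A method might protect itself by
adding noise, by alternating between batches, by holding one out for validation, or by combining
overlapping batches.

We show that in high dimension none of this helps by more than logarithmic factors, and we locate
the sample size at which the situation changes. The contributions are the following.
\begin{itemize}
\item We prove that the iteration count $\eps^{-3/2}$ is also, up to logarithms, a lower bound on
the number of \emph{distinct sub-samples}. The number of evaluations may be far larger, provided
the dimension grows linearly with it.
\item The bound covers every randomized method with adaptively chosen, overlapping sub-samples. It
holds even when each component has three bounded derivatives.
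\item The dimension that we need is quadratic in the number of components used. We show that this
power cannot be lowered.
\end{itemize}

\subsection{Our results}
A method uses $N$ components, $T$ distinct sub-samples and $Q$ evaluations
(Definition~\ref{def:method}). Under the assumptions of Section~\ref{sec:prelim}, with fixed
constants and with tildes hiding powers of $\log(nd/\eps)$, we obtain the following.

\medskip\noindent\textbf{Fresh sub-samples} (Theorem~\ref{thm:fresh}, essentially known).
$T=Q=\mathcal O(\eps^{-3/2})$ and $N=\tilde{\mathcal O}(\eps^{-7/2})$ suffice.

\medskip\noindent\textbf{One sub-sample} (Theorem~\ref{thm:one}).
$T=1$, $Q=\mathcal O(\eps^{-2})$ and $N=\tilde{\mathcal O}(\sqrt d\,\eps^{-3})$ suffice.

\medskip\noindent\textbf{Lower bound} (Theorem~\ref{thm:lower}, the main result). If
$n\ge 2N\eps^{-3/2}$, then
\[
N\le\tilde{\mathcal O}\big(\eps^{3/2}\sqrt{d/Q}\big)
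\quad\Longrightarrow\quad T\ge\tilde\Omega(\eps^{-3/2}).
\]
The lower bound concerns second-order optimality. It makes no claim about the weaker goal of a
small gradient alone.

\subsection{Related Work}
Carmon et al.\ \cite{carmon} prove that $\Omega(\eps^{-3/2})$ exact evaluations are needed to find
a stationary point. Arjevani et al.\ \cite{arjevani} give lower bounds for stochastic second-order
oracles. Chen et al.\ \cite{chen} allow samples to be revisited and show that
$\tilde\Theta(\eps^{-3})$ component evaluations are optimal for our target. These results count
evaluations. They leave open the possibility that a few large sub-samples, each evaluated many
times, are enough. Repeating a batch is known as data echoing \cite{choi}, and Agarwal et al.\
\cite{agarwal} analyze it for convex losses.

The closest lower bound is that of Amir, Carmon, Koren and Livni \cite{amir}. They consider
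non-smooth convex losses and a single batch average. In a dimension exponential in the sample
size, they show that $\Omega(\eps^{-4})$ evaluations are needed for excess risk $\eps$. We treat
many overlapping batches and smooth non-convex components, in a dimension whose dependence on the
sample size is optimal up to logarithms.

Our correlation test comes from fingerprinting and tracing arguments \cite{bun,tracing}. These also
give the quadratic barriers of adaptive data analysis \cite{hardtullman,steinke}, where an
adversary picks each query after seeing earlier answers. Here the optimizer picks the queries, and
the adversary must commit to one smooth landscape in advance. Chains hidden in random directions
are standard \cite{carmon}. Our embedding combines Fourier features \cite{rahimi} with a random
projection of a manifold \cite{baraniuk}. The upper bounds are assembled from known tools and are
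included to show that the lower bound is sharp. Algorithm~\ref{alg:fresh} is a fixed-radius method
as in \cite{shen}, with the sample bound of \cite{tripuraneni}. Algorithm~\ref{alg:one} uses noise
to limit adaptivity \cite{dwork,russo} and the noisy power method \cite{hardtprice}; see
\cite{wang} for related private algorithms.

Section~\ref{sec:prelim} fixes the assumptions, and Section~\ref{sec:sub} defines the methods
considered. Section~\ref{sec:upper} contains the two algorithms, Section~\ref{sec:lower} the lower
bound, and Section~\ref{sec:conclusion} the conclusion. The proofs are in the appendix.

\section{Preliminary}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm and the operator norms that it induces. The letters $c$
and $C$ denote positive absolute constants that may change from line to line. Throughout,
$0<\eps\le1/2$.

\begin{assumption}[Lipschitz Hessian]\label{as:lip}
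$\nabla^2f$ is $1$-Lipschitz, and $f(0)-\inf f\le1$.
\end{assumption}
\begin{assumption}[Bound]\label{as:bound}
Each $f_i$ is $C^2$, with $\|\nabla f_i\|\le\kappa$ and $\|\nabla^2f_i\|\le\kappa$ everywhere, for
some $\kappa\ge1$.
\end{assumption}
Assumption~\ref{as:lip} is a choice of units. For a Lipschitz constant $L_H$ and a gap $\Delta$,
rescaling turns $\eps^{-3/2}$ into $\Delta\sqrt{L_H}\,\eps^{-3/2}$. The source \cite{liu} also
bounds $|f_i|$. Our hard instances bound $|f_i-f|$ instead, which is what sub-sampling of function
values requires.

\begin{definition}[Optimality]
A point $x$ is \emph{$\eps$-optimal} if $\|\nabla f(x)\|\le\eps$ and
$\nabla^2f(x)\succeq-\sqrt\eps\,I$. It is \emph{$\eta$-critical} for a function $F$ if
$\|\nabla F(x)\|\le\eta$ and $\nabla^2F(x)\succeq-\eta I$.
\end{definition}
An $\eta$-critical point remains so when some variables are frozen. Adding a function whose first
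two derivatives are at most $\eta'$ makes it $(\eta+\eta')$-critical.

\section{Sub-sampling and reuse}\label{sec:sub}
A \emph{sub-sample} is a non-empty multiset $S$ of indices in $[n]$. We write
$\mathbf 1_S\in\mathbb Z^n$ for its vector of multiplicities. A \emph{query} $(S,x)$ returns
\[
h_S(x)=\frac1{|S|}\sum_{i\in S}f_i(x),\qquad g_S(x)=\nabla h_S(x),\qquad B_S(x)=\nabla^2h_S(x).
\]
\begin{definition}\label{def:method}
An \emph{$(N,T,Q)$-method} is a randomized algorithm that makes at most $Q$ adaptive queries and
outputs a point of $\R^d$. It uses at most $T$ distinct sub-samples. Each has size at most $N$, and
together they contain at most $N$ distinct indices. These limits hold whatever the answers are.
\end{definition}
Computation between queries is unrestricted. Subject to the three limits, the definition includes
the algorithms of \cite{liu}, growing batches, reshuffled epochs, variance reduction with
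sub-sampled snapshots, and methods that work with one fixed empirical risk. The next lemma is the
matrix Hoeffding inequality \cite[Theorem 1.3]{tropp}, applied to the Hessians and to the dilations
of the gradients.

\begin{lemma}\label{lem:hoeffding}
Suppose Assumption~\ref{as:bound} holds, $x$ is fixed, and $S$ consists of $b$ independent uniform
indices. Then $\|g_S(x)-\nabla f(x)\|\le t$ and $\|B_S(x)-\nabla^2f(x)\|\le t$, except with
probability $4d\exp(-bt^2/(32\kappa^2))$.
\end{lemma}

\section{Methods with fresh and with fixed sub-samples}\label{sec:upper}
\begin{algorithm}[ht]
\caption{Trust region method with fresh sub-samples}\label{alg:fresh}
\begin{algorithmic}[1]
\State Set $x=0$ and $r=\sqrt\eps/3$.
\For{$k=1$ to $\lceil324\eps^{-3/2}\rceil+1$}
\State Draw a new sub-sample $S$ of $b$ independent uniform indices.
\State Let $s$ minimize $\ip{g_S(x)}s+\frac12\ip s{B_S(x)s}$ over $\|s\|\le r$, with multiplier
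$\lambda\ge0$.
\State Set $x\gets x+s$. If $\lambda\le r$, return $x$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fresh}
Suppose Assumptions~\ref{as:lip} and~\ref{as:bound} hold, and let
$b=\lceil C\kappa^2\eps^{-2}\log(d/\eps)\rceil$. Then Algorithm~\ref{alg:fresh} returns an
$\eps$-optimal point with probability at least $2/3$.
\end{theorem}

The second method never resamples. It adds Gaussian noise to each quantity through which the
sub-sample affects the iterates. Let $\ell=C_0\log(\kappa d/\eps)$, where $C_0$ is a large absolute
constant, and put
\[
k_*=\lceil3072\kappa\eps^{-2}\rceil+1,\quad
j_*=\lceil16\kappa\eps^{-1/2}\ell\rceil,\quad
\sigma_1=\frac{\eps}{\ell\sqrt d},\quad
\sigma_2=\frac{\eps^{1/4}}{\ell\sqrt{\kappa j_*d}}.
\]
Each occurrence of $\zeta$ below is a new $\mathcal N(0,I_d)$ vector.

\begin{algorithm}[ht]
\caption{Second-order method with one sub-sample}\label{alg:one}
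\begin{algorithmic}[1]
\State Draw $S$ once, with $b$ independent uniform indices. Set $x=0$.
\For{$k=1$ to $k_*$}
\State Set $\tilde g=g_S(x)+\sigma_1\zeta$.
\If{$\|\tilde g\|>\eps/2$}
\State Set $x\gets x-\frac{\eps}{4\kappa}\tilde g/\|\tilde g\|$.
\Else
\State Set $A=I-\frac1{2\kappa}\big(B_S(x)+\frac{\sqrt\eps}4I\big)$ and $v_0=0$.
\State Iterate $v_{j+1}=Av_j+\sigma_2\zeta$ until $\|v_j\|\ge1$ or $j=j_*$. If $\|v_j\|<1$, return $x$.
\State Set $x\gets x+s$, where $s=\pm\frac{\sqrt\eps}8v_j/\|v_j\|$ and $\ip{\tilde g}s\le0$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
Suppose Assumptions~\ref{as:lip} and~\ref{as:bound} hold, and let
$b=\lceil\kappa^3\ell^3\sqrt d\,\eps^{-3}\rceil$. Then Algorithm~\ref{alg:one} is a
$(b,1,k_*)$-method that returns an $\eps$-optimal point with probability at least $2/3$.
\end{theorem}

\section{Lower bound on the number of sub-samples}\label{sec:lower}
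The hard function is a sequence of $K$ levels. To pass a level, a method must produce a vector
correlated with a hidden vector $u$. Component $i$ shows only $u+\xi_i$, so the vector produced is
also correlated with the noise $\xi_i$ of the components that were used. These components are
removed from all later levels on that route. Each removal uses up part of the span of the
sub-samples, and $T$ sub-samples last for only $\mathcal O(T\log N)$ levels.

Two difficulties arise. First, the correlation with a single $\xi_i$ may be as small as $1/N$, and
a function with bounded derivatives cannot react to so small a change. We therefore force the
method to magnify its own vector by repeated doubling inside a bounded set. Second, the gradient of
a smooth correlation test would reveal the vectors $\xi_i$. We therefore apply the test only at
grid points, so that a query learns one discrete label per level.

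\subsection{Construction and landscape analysis}
Put $\mathcal L=\log_2(nd)$, $J=\lceil2\mathcal L\rceil$ and $R=2^{J+2}$. Let $m\le d$ and $K$ be
positive integers with $n\ge2KN$, to be fixed below. Let $M=2^H$ be the power of two in $(m,2m]$.
Each level has $J+4$ blocks of variables,
\[
t\in\R,\qquad y_0\in\R^m,\qquad y_1,\dots,y_J\in\R^D,\qquad s\in\R^M,\qquad z\in\R^m .
\]
The \emph{radius} $r_v$ of a block $v$ is $J+2$ for $t$ and $2$ for the others. Fix a smooth
function $\Theta$ that vanishes on $(-\infty,0]$, has $\Theta''\ge0$, and has $\Theta'=1$ on
$[1,\infty)$. The \emph{wall} of block $v$ is $W(v)=\Lambda\Theta(\|v\|-r_v)$, with $\Lambda>0$. It
satisfies
\begin{equation}\label{eq:wall}
\ip{\nabla W(v)}{v-v'}\ge0\qquad\text{whenever }\|v'\|\le r_v .
\end{equation}

\paragraph{Magnification.} We first fold a ball of radius $R$ into a bounded set, with little
increase in dimension.

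\begin{lemma}\label{lem:embed}
There are an integer $D\le CmJ$, an absolute constant $\delta_0>0$, an open set $U\subset\R^D$, and
$C^3$ maps $E:\R^m\to\R^D$, $\pi:U\to\R^m$ and $\chi:\R^D\to[0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] $\operatorname{supp}\chi\subset U$, $\|\pi\|\le2R$, and $\|E(w)\|\le2$ for $\|w\|\le4R$.
\item[(b)] The derivatives of orders $1$ to $3$ of $\pi$, of $\chi$, and of $E$ on $\{\|w\|\le4R\}$
are at most $C$.
\item[(c)] If $\|w\|\le R$ and $\|y-E(w)\|\le\delta_0$, then $\chi(y)=1$ and
$\|\pi(y)-w\|\le C\|y-E(w)\|$.
\end{enumerate}
\end{lemma}
Products with $\chi$ are extended by zero outside $U$. Define $\Psi_1(y)=E(2y)$ and
$\Psi_j(y)=\chi(y)E(2\pi(y))$ for $j\ge2$, and let $p(y)=2^{-J}\pi(y)$. With $\gamma=C_1J$ for a
large absolute constant $C_1$, put
\[
V(t,y;u,\beta)=-\tfrac12(t+J+4)^2+\gamma\Theta(t)\big(\|y_0\|^2-2\ip u{y_0}+\beta\big)
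+\gamma\sum_{j=1}^J\Theta(t-j)\|y_j-\Psi_j(y_{j-1})\|^2 .
\]
The variable $t$ switches the penalties on one after another. Note that $V$ is affine in $u$.

\begin{lemma}\label{lem:amp}
Let $\|u\|\le3/2$, $\beta=\|u\|^2$, $|t|\le J+3$, and $\|y_j\|\le3$ for all $j$. Suppose that $(t,y)$
is $\eta_V$-critical for $V$ plus the walls of these blocks, where $\eta_V=cJ^{-5/2}$. Then
$\chi(y_J)=1$ and $\|p(y_J)-u\|\le1/10$.
\end{lemma}

\paragraph{Rounding.} Let $\mu=1/(10\sqrt m)$. For $0\le j<M$, define the shifted grid
$\mathcal G_j=\mu\big(\mathbb Z^m+\frac jM(1,\dots,1)\big)$. Let $\varphi:\R\to[0,1]$ be smooth,
equal to $1$ for $|\tau|\le\frac12-\frac1{2M}$ and to $0$ for $|\tau|\ge\frac12-\frac1{4M}$, with
$|\varphi^{(q)}|\le(CM)^q$ for $q\le3$. For $\theta\in\mathcal G_j$ put
\[
\varphi_\theta(y)=\chi(y)\prod_{l=1}^m\varphi\Big(\frac{p(y)_l-\theta_l}{\mu}\Big),\qquad
a_j(y)=\sum_{\theta\in\mathcal G_j}\varphi_\theta(y).
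\]
The block $s$ selects a grid. Let $X_h(s)$ be the sum of $s_j^2$ over the indices $j$ whose $h$-th
binary digit is $0$. With $\omega=c_1/J$ for a small absolute constant $c_1$, define
\[
P(s,y)=\tfrac14\|s\|^4-\tfrac12\sum_ja_j(y)s_j^2+\omega\sum_{h=1}^HX_h(s)\big(\|s\|^2-X_h(s)\big).
\]

\begin{lemma}\label{lem:select}
(a) For each $j$, the functions $\varphi_\theta$ with $\theta\in\mathcal G_j$ have disjoint supports
and $C^3$ norms at most $C$. If $\varphi_\theta(y)>0$, then $\|\theta-p(y)\|\le1/20$.

(b) Let $\chi(y)=1$. Suppose that $s$ is $\eta_P$-critical for $P(\cdot,y)$ plus a non-negative
multiple of the wall, where $\eta_P=cJ^{-5/2}$. Then there is an index $j$ such that
$a_j(y)\ge0.99$ and $s$ is within $1/4$ of one of the coordinate vectors $\pm e_j$.
\end{lemma}
Let $\psi_j(s)$ be the sum of two radial bumps centered at $\pm e_j$, each equal to $1$ up to radius
$1/4$ and to $0$ from radius $1/2$. The products $\psi_j(s)\varphi_\theta(y_J)$, over all $j$ and
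all $\theta\in\mathcal G_j$, have pairwise disjoint supports. A point \emph{selects} $\theta$ at a
given level if its blocks $(s,y_J)$ at that level lie in the corresponding support. It selects at
most one $\theta$ per level.

\paragraph{The random instance.} A \emph{node of level $k$}, for $0\le k\le K$, is a set
$Z\subset[n]$ of size $kN$. It lists the removed components. Independently for each node, draw a
\emph{token} $\tau_Z$ uniformly from the unit sphere of $\R^m$. Also draw independent
$\mathcal N(0,I_m/m)$ vectors $u_Z$ and $\xi_{Z,i}$ for $i\notin Z$. Put
\[
\bar u_Z=u_Z+\frac1{n-|Z|}\sum_{i\notin Z}\xi_{Z,i},\qquad
\beta_Z=\mathbb E\|\bar u_Z\|^2=1+\frac1{n-|Z|}.
\]
For a node $Z$ of level less than $K$, each grid point $\theta$ receives a \emph{label}. If
$\|\theta\|>2$ or $\ip\theta{u_Z}<1/2$, then $\lab_Z(\theta)=\bot$, and we set $\tau_\bot=0$.
Otherwise $\lab_Z(\theta)=Z\cup A$, where $A$ consists of the $N$ indices $i\notin Z$ with the
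largest $|\ip\theta{\xi_{Z,i}}|$. Ties are broken by index. Define
\begin{align*}
\hat\tau_Z(s,y_J)&=\sum_j\sum_{\theta\in\mathcal G_j}\psi_j(s)\varphi_\theta(y_J)\,\tau_{\lab_Z(\theta)},\\
G_Z(t,y,s,z;u)&=\cut\cdot\big[V(t,y;u,\beta_Z)+\omega_1P(s,y_J)+\omega_2\|z-\hat\tau_Z(s,y_J)\|^2\big].
\end{align*}
Here $\cut$ is the product, over the $J+4$ blocks, of a fixed smooth function of $\|v\|-r_v$ that
equals $1$ up to $2$ and $0$ from $3$ on. The weights are $\omega_1=c\eta_V$ and
$\omega_2=c\omega_1\eta_P$, with $c$ small.

Let $x=(x^1,\dots,x^K)$, where $x^k$ collects the blocks of level $k$ and $z^k$ is its last block.
For $Z\ne\emptyset$, let $\gate_Z$ be a radial bump centered at $\tau_Z$, equal to $1$ up to radius
$1/5$ and to $0$ from radius $1/4$. Let $\gate_\emptyset\equiv1$. The components are
\begin{equation}\label{eq:instance}
F_i(x)=\sum_{k=1}^K\Bigg[\sum_{v\in x^k}W(v)-\Lambda\!\sum_{|Z|=kN}\!\big(1-4\|z^k-\tau_Z\|^2\big)_+^4
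+\!\!\sum_{\substack{|Z|=(k-1)N\\ i\notin Z}}\!\!\frac{n\,\gate_Z(z^{k-1})}{n-|Z|}\,
G_Z(x^k;u_Z+\xi_{Z,i})\Bigg].
\end{equation}
We call the terms of the second inner sum \emph{wells}. Since $G_Z$ is affine in $u$, the last inner
sum becomes $\sum_Z\gate_Z(z^{k-1})G_Z(x^k;\bar u_Z)$ in the average $F=\frac1n\sum_iF_i$.

Given $\Gamma\ge2$, a draw is \emph{regular} if distinct tokens are more than $1$ apart and, for all
$Z$ and all $i\notin Z$,
\[
\|u_Z+\xi_{Z,i}\|\le2,\qquad\|u_Z\|\le1.1,\qquad\ip{\bar u_Z}{u_Z}\ge0.9,\qquad
\big|\|\bar u_Z\|^2-\beta_Z\big|\le1/\Gamma .
\]

\begin{lemma}\label{lem:landscape}
There is a choice of $\Lambda$ such that the following holds for $\Gamma=J^{C_2}$, with $C_2$ any
sufficiently large absolute constant, and for every regular draw.
\begin{enumerate}
\item[(a)] $\|\nabla F_i\|\le\Gamma\sqrt K$, $\|\nabla^2F_i\|\le\Gamma$, $\|\nabla^3F_i\|\le\Gamma$,
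$|F_i-F|\le\Gamma K$, and $F(0)-\inf F\le\Gamma K$.
\item[(b)] Every $(1/\Gamma)$-critical point of $F$ satisfies $\|z^K-\tau_Z\|\le1/8$ for some node
$Z$ of level $K$.
\end{enumerate}
\end{lemma}

\subsection{Analysis of the sub-sample complexity}
Run an $(N,T,Q)$-method on \eqref{eq:instance} with
\begin{equation}\label{eq:m}
m=\lceil\Gamma^3KQN^2\rceil .
\end{equation}
A point \emph{touches} a node $Z$ of level $k\ge1$ if $\|z^k-\tau_Z\|\le1/2$. Every point touches
$\emptyset$. A point \emph{names $Z'$ from $Z$} if it touches the node $Z$, of some level $k-1$, and
at level $k$ selects a grid point $\theta$ with $\lab_Z(\theta)=Z'$.

\begin{lemma}\label{lem:token}
With probability at least $0.99$, every non-empty node touched by a query or by the output was named
by an earlier query.
\end{lemma}

Let $\Pi_Z$ be the projection of $\R^n$ that sets the coordinates in $Z$ to zero. Let $\mathcal V$
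be the span of the vectors $\mathbf 1_S$ over all sub-samples used in the run. We say that a pair
$Z\subset Z'$ \emph{halves} $\mathcal V$ if some non-zero $w\in\Pi_Z\mathcal V$ satisfies
$\|\Pi_{Z'}w\|\le\|w\|/2$.

\begin{lemma}\label{lem:trace}
With probability at least $0.99$, whenever a query names $Z'$ from $Z$, the pair $Z\subset Z'$
halves $\mathcal V$.
\end{lemma}

\begin{lemma}\label{lem:lattice}
Let $\mathcal V$ be spanned by at most $T$ integer vectors of norm at most $N$. If
$\emptyset=Z_0\subset Z_1\subset\dots\subset Z_K$ and each consecutive pair halves $\mathcal V$, then
$K\le T(1+\log_2N)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $N,T,Q\ge1$ and
$\mathcal L=\log_2(nd)$, and suppose that
\[
n\ge2N\eps^{-3/2},\qquad d\ge\mathcal L^{C}\eps^{-3}QN^2,\qquad T\le\mathcal L^{-C}\eps^{-3/2}.
\]
For every $(N,T,Q)$-method there is an instance of \eqref{eq:problem} on which the method returns
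an $\eps$-optimal point with probability at most $1/10$. The instance satisfies
Assumptions~\ref{as:lip} and~\ref{as:bound} with $\kappa=1$. Moreover, each $f_i$ is $C^3$, with
$\|\nabla^3f_i\|\le1$ and $|f_i-f|\le1$.
\end{theorem}

The threshold is easiest to state when all parameters are powers of $1/\eps$.

\begin{corollary}\label{cor:threshold}
Fix $\kappa=1$, $q>2$ and $\alpha\in(0,1)$ with $\alpha\ne1/2$, and then fix a sufficiently large
$a$. Let $d=\lceil\eps^{-a}\rceil$, $n=d^2$, $N=\lfloor d^\alpha\rfloor$ and
$Q=\lfloor\eps^{-q}\rfloor$. Let $T^*$ be the least $T\ge1$ for which some $(N,T,Q)$-method returns
an $\eps$-optimal point with probability at least $2/3$ on every instance satisfying
Assumptions~\ref{as:lip} and~\ref{as:bound}. For all small $\eps$,
\[
T^*=\tilde\Theta(\eps^{-3/2})\quad\text{if }\alpha<1/2,\qquad\qquad T^*=1\quad\text{if }\alpha>1/2 .
\]
\end{corollary}
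For $\alpha<1/2$, this follows from Theorems~\ref{thm:fresh} and~\ref{thm:lower} once $a\alpha>7/2$
and $a(1-2\alpha)>q+3$. For $\alpha>1/2$, it follows from Theorem~\ref{thm:one} once
$a(\alpha-1/2)>3$.

\section{Conclusion}\label{sec:conclusion}
We have determined, up to logarithms, how many distinct sub-samples are needed for second-order
optimality on either side of a threshold at $\sqrt d$. In the regime of Theorem~\ref{thm:lower},
drawing a new batch of fixed size in every iteration is optimal in this respect, and larger batches
or repeated evaluation cannot replace it. Three questions remain open here. The powers of $\eps$ in
the two bounds on $N$ do not match. We do not know whether the factor $Q$ in the dimension is
necessary. Finally, our landscape has saddle points, so the proof does not extend to first-order
stationarity.

\appendix
\section{Proof for the two methods}
\noindent\textbf{Proof of Theorem~\ref{thm:fresh}}
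\begin{proof}
Apply Lemma~\ref{lem:hoeffding} conditionally in each iteration. With probability at least $2/3$,
all gradient errors are at most $r^2/8$ and all Hessian errors are at most $r/4$. The subproblem
solution satisfies $(B_S+\lambda I)s=-g_S$, $B_S+\lambda I\succeq0$ and $\lambda(r-\|s\|)=0$
\cite{cgt}. If $\lambda>r$, the model value is at most $-\lambda r^2/2$, so
\[
f(x+s)-f(x)\le r^3\big(-\tfrac12+\tfrac18+\tfrac18+\tfrac16\big)=-\eps^{3/2}/324 .
\]
This happens at most $324\eps^{-3/2}$ times. If $\lambda\le r$, then
$\|\nabla f(x+s)\|\le r^2(1+\frac18+\frac14+\frac12)\le\eps$ and
$\nabla^2f(x+s)\succeq-(r+r/4+r)I\succeq-\sqrt\eps\,I$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:one}}
\begin{proof}
\emph{The sub-sample stays accurate.} Let $Y$ be the list of all vectors $\tilde g$ and $v_j$. It
determines the iterates. Changing one index of $S$ moves $g_S$ by at most $2\kappa/b$, and moves
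$Av_j$ by at most $1/b$ when $\|v_j\|<1$. By the chain rule, the KL divergence between the two
resulting laws of $Y$ is at most
\[
k_*\Big(\frac{2\kappa^2}{b^2\sigma_1^2}+\frac{j_*}{2b^2\sigma_2^2}\Big)
\le\frac{C\kappa^4\ell^4d}{b^2\eps^4}.
\]
The indices $i_1,\dots,i_b$ are independent. Hence the mutual information satisfies
\[
\mathsf I(i_1,\dots,i_b;Y)\le\sum_{l=1}^b\mathsf I\big(i_l;Y\mid(i_{l'})_{l'\ne l}\big)
\le\frac{C\kappa^4\ell^4d}{b\eps^4}\le\frac{C\kappa\ell\sqrt d}{\eps}.
\]
Let $\mathcal E$ be the event that $g_S$ or $B_S$ has error above $\eps/768$ at some iterate. If $Y$
were independent of $S$, Lemma~\ref{lem:hoeffding} would bound its probability by a number $p_0$
with $\log(1/p_0)\ge c\kappa\ell^3\sqrt d/\eps$. The data-processing inequality gives
$\Pr(\mathcal E)\le(\mathsf I+\log2)/\log(1/p_0)\le C/\ell^2\le1/6$.

\emph{The noise is harmless.} For large $C_0$ we have $k_*j_*\le e^{\ell/4}$ and
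$\sigma_2\ge e^{-\ell/2}$. Also $\|\zeta\|\le\ell\sqrt d/768$ except with probability $e^{-\ell}$.
In each curvature search, condition on $S$ and the past, and continue the recursion up to $j_*$.
Let $v_j'$ be the projection of $v_j$ onto the eigenvectors of $B_S(x)$ with eigenvalue at least
$-\sqrt\eps/4$. On this subspace $0\preceq A\preceq I$, so $v_j'$ is a centered Gaussian with
covariance at most $j_*\sigma_2^2I$. If $B_S(x)$ has an eigenvalue below $-\sqrt\eps/2$, the
corresponding coordinate of $v_{j_*}$ has standard deviation at least
$\sigma_2(1+\sqrt\eps/(8\kappa))^{j_*-1}\ge e^{\ell/2}$. A union bound shows that, with probability
at least $5/6$, the following hold throughout the run:
\begin{itemize}
\item $\|\tilde g-g_S(x)\|\le\eps/768$ and $\|v_j'\|^2\le\sqrt\eps/(32\kappa)$;
\item the search reaches $\|v_j\|\ge1$ whenever $\lambda_{\min}(B_S(x))<-\sqrt\eps/2$.
\end{itemize}

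\emph{Descent.} Assume these statements hold and $\mathcal E$ does not occur. Then
$\|\tilde g-\nabla f\|\le\eps/384$. A gradient step decreases $f$ by at least $\eps^2/(16\kappa)$.
If $\|v_j\|\ge1$, the Rayleigh quotient of $B_S(x)$ at $v_j$ is at most $-3\sqrt\eps/16$, so that of
$\nabla^2f(x)$ is at most $-\sqrt\eps/8=-\|s\|$. The curvature step therefore changes $f$ by at most
\[
\|s\|\,\eps/384-\|s\|^3/2+\|s\|^3/6=-\eps^{3/2}/3072 .
\]
Every step decreases $f$ by at least $\eps^2/(3072\kappa)$, so the method returns within $k_*$
iterations. At that time $\|\tilde g\|\le\eps/2$ and $B_S(x)\succeq-\frac12\sqrt\eps\,I$, so $x$ is
$\eps$-optimal.
\end{proof}

\section{Proof for the hard instance}
\noindent\textbf{Proof of Lemma~\ref{lem:embed}}
\begin{proof}
Let $\Phi(w)$ be the function $\xi\mapsto e^{\mathrm i\ip\xi w}$ in $L^2$ of the standard Gaussian
measure on $\R^m$, viewed as a real Hilbert space. For unit vectors $v$,
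\[
\|\Phi(w)\|=1,\qquad\|\nabla^q\Phi(w)[v,\dots,v]\|^2=(2q-1)!!,\qquad
\|\Phi(w)-\Phi(w')\|^2=2-2e^{-\|w-w'\|^2/2}.
\]
Let $\mathcal T$ consist of the vectors $\nabla^q\Phi(w)[v,\dots,v]$ and $\Phi(w)-\Phi(w')$, for
$0\le q\le4$, $\|v\|\le1$ and $\|w\|,\|w'\|\le4R$. This set is compact, contains $0$, and has
diameter at most $C$. It is a union of six $C$-Lipschitz images of subsets of a $2m$-dimensional
ball of radius $8R$. By Dudley's inequality, its Gaussian complexity
$\mathbb E\sup_{\phi\in\mathcal T}|\ip g\phi|$ is at most $C\sqrt{m\log R}$.

Fix a small absolute constant $\delta\le1/2$. Project orthogonally onto a finite-dimensional
subspace that is within $\delta/2$ of every point of $\mathcal T$. Then apply a matrix $G_0$ with
$D$ rows and independent $\mathcal N(0,1/D)$ entries. The matrix deviation inequality
\cite[Theorem 9.1.1]{vershynin} states that $\mathbb E\sup_\phi\big|\|G_0\phi\|-\|\phi\|\big|$ over a
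set is at most $C/\sqrt D$ times the Gaussian complexity of that set. So, for some $D\le CmJ$, there
is a bounded linear map $G$ with $\big|\|G\phi\|-\|\phi\|\big|\le\delta$ on $\mathcal T$.

Put $E=G\Phi$. On the ball of radius $4R$ we have $\|E\|\le2$ and $\|\nabla E[v]\|\ge\|v\|/2$. By
polarization, $\|\nabla^qE\|\le C$ for $q\le4$, with $C$ independent of $\delta$. Use Taylor's
formula for nearby points, and the formula for $\|\Phi(w)-\Phi(w')\|$ for the others. For small
$\delta$ this gives
\begin{equation}\label{eq:sep}
\|E(w)-E(w')\|\ge c_0\min\{\|w-w'\|,1\}
\end{equation}
with an absolute constant $c_0>0$.

Let $\delta_0\ll c_0$ be a small absolute constant. Let $U$ be the set of $y$ with
$\|y-E(w_0)\|<4\delta_0$ for some $w_0$ of norm at most $3R/2$. For such $y$ and $w_0$,
\eqref{eq:sep} places every minimizer of $\frac12\|y-E(w)\|^2$ over $\|w\|\le4R$ within
$8\delta_0/c_0$ of $w_0$. On the ball of twice that radius, the Hessian of this function is
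\[
\nabla E^\top\nabla E-\ip{y-E}{\nabla^2E}\succeq(\tfrac14-C\delta_0)I\succeq\tfrac18I .
\]
So the minimizer $\pi(y)$ is unique, has norm at most $2R$, and solves
$\nabla E(w)^\top(E(w)-y)=0$. The left side has derivatives of orders $1$ to $3$ bounded by $C$
there. The implicit function theorem shows that $\pi$ is $C^3$, and differentiating the equation
three times gives (b) for $\pi$.

Finally, let $\chi$ be the product of two fixed smooth cutoffs. The first is a function of
$\|y-E(\pi(y))\|^2$ that equals $1$ up to $\delta_0^2$ and $0$ from $4\delta_0^2$. The second is a
function of $\|\pi(y)\|^2/R^2$ that equals $1$ up to $1.2^2$ and $0$ from $1.4^2$. The support of
$\chi$ lies within $2\delta_0$ of $E(\{\|w\|\le1.4R\})$, hence in $U$, and (b) holds for $\chi$. In
the setting of (c), we have $\|y-E(\pi(y))\|\le\|y-E(w)\|$. Then \eqref{eq:sep} gives
$\|\pi(y)-w\|\le2\|y-E(w)\|/c_0\le1$, and so $\chi(y)=1$.
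\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:amp}}
\begin{proof}
Put $d_0=y_0-u$ and $d_j=y_j-\Psi_j(y_{j-1})$. All these vectors have norm at most $5$. Write
$\tilde V$ for $V$ plus the walls. If $t\le0$, then $\partial_t\tilde V\le-1$, which is impossible.

Suppose $t\in[j,j+1]$ for some $0\le j\le J$. The wall of $t$ vanishes there, and
\[
-\eta_V\le\partial_t^2\tilde V=-1+\gamma\Theta''(t-j)\|d_j\|^2 .
\]
Hence $\Theta''(t-j)\ge c/\gamma$ and $\|d_j\|\ge c/\sqrt\gamma$. Since $\Theta''$ is non-negative and
Lipschitz, $\Theta(t-j)\ge c\,\Theta''(t-j)^3\ge c\gamma^{-3}$. The later penalties have weight
zero, so $\nabla_{y_j}\tilde V=2\gamma\Theta(t-j)d_j+\nabla W(y_j)$. Take the inner product with
$d_j$ and use \eqref{eq:wall}. This gives $\|\nabla_{y_j}\tilde V\|\ge c\gamma^{-5/2}$, which exceeds
$\eta_V$ when the constant in $\eta_V$ is small.

Therefore $t\ge J+1$, and $\eta_V\ge\partial_t\tilde V\ge-(2J+7)+\gamma\sum_j\|d_j\|^2$. Every
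$\|d_j\|$ is thus at most $\delta=\sqrt{10/C_1}$, which is small. Put $w_0=y_0$ and $w_j=\pi(y_j)$.
We show by induction that $\chi(y_j)=1$ for $j\ge1$ and that
\[
\|2^{-j}w_j-u\|\le\delta+C\delta(1-2^{-j})\le1/10 .
\]
The bound holds for $j=0$. If the claim holds for some $j<J$, then $\|2w_j\|\le R$ and
$\|y_{j+1}-E(2w_j)\|\le\delta\le\delta_0$. Lemma~\ref{lem:embed}(c) gives $\chi(y_{j+1})=1$ and
$\|w_{j+1}-2w_j\|\le C\delta$, which proves the claim for $j+1$. The case $j=J$ is the lemma.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:select}}
\begin{proof}
(a) As a function of $p$, the product in $\varphi_\theta$ is supported inside the open cube of side
$\mu$ centered at $\theta$. This gives disjointness and the distance bound $\mu\sqrt m/2=1/20$. Its
$q$-th derivative has norm at most $(C\sqrt m\,M/\mu)^q\le(Cm^2)^q$. Since $p=2^{-J}\pi$ and
$2^J\ge m^2$, the $C^3$ bound follows from Lemma~\ref{lem:embed}.

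(b) Along each axis, the cube boundaries of the $M$ grids are distinct points with spacing $\mu/M$.
Each coordinate of $p(y)$ is therefore closer than $\mu/(2M)$ to a boundary of at most one grid.
Since $M>m$, some index $j^*$ has $a_{j^*}(y)=1$. Write $a_j=a_j(y)\in[0,1]$ and $\eta=\eta_P$.

The inner product of the gradient with $s$ is at least $\|s\|^4-\|s\|^2$. So $\|s\|^2\le1+\eta$, and
the wall vanishes near $s$. Then $s$ is $\eta_1$-critical for the first two terms of $P$, where
$\eta_1=\eta+C\omega H$. This number is small because $H\le J$. With $\nu=1-\|s\|^2$, the
coordinate $j^*$ gives
\[
|\nu s_{j^*}|\le\eta_1,\qquad-\nu+2s_{j^*}^2\ge-\eta_1 .
\]
If $\nu>2\eta_1$, then $s_{j^*}^2\ge\nu/4$, and so $\nu^{3/2}\le2\eta_1$. In all cases
$|\nu|\le C\eta_1^{2/3}$. Taking the inner product of the gradient with $s$ again, we obtain
\begin{equation}\label{eq:mass}
\sum_ja_js_j^2\ge1-C\eta_1^{2/3}.
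\end{equation}

Fix $h$, let $\rho=\|s\|$, and suppose $0<X_h(s)<\rho^2$. Then $s$ lies on a circle
$s(\phi)=\rho(e\cos\phi+e'\sin\phi)$, where the unit vectors $e$ and $e'$ are supported on the
indices with $h$-th digit $0$ and $1$ respectively. Each $s_j(\phi)^2$ is affine in
$\alpha=\cos^2\phi$. Hence $P(s(\phi),y)=q(\alpha)$ for a quadratic polynomial $q$. Every term of
the last sum in $P$ is concave in $\alpha$, and the $h$-th term is $\omega\rho^4\alpha(1-\alpha)$.
So $q''\le-2\omega\rho^4$. Criticality and $\rho\le2$ give
\[
|q'\alpha'|\le2\eta,\qquad q''\alpha'^2+q'\alpha''\ge-6\eta .
\]
Multiplying the second inequality by $|\alpha'|\le1$ and using $|\alpha''|\le2$, we find
$2\omega\rho^4|\alpha'|^3\le10\eta$. Since $\alpha'^2=4\alpha(1-\alpha)$,
\[
\min\{X_h(s),\rho^2-X_h(s)\}\le C(\eta/\omega)^{2/3}.
\]
This bound is trivial if $X_h(s)\in\{0,\rho^2\}$. Let $j$ be the index whose $h$-th digit carries the
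larger mass, for every $h$. Then $\sum_{j'\ne j}s_{j'}^2\le CH(\eta/\omega)^{2/3}$. This is as small
as we wish once the constant in $\eta_P$ is small in terms of $c_1$. Together with
$|\nu|\le C\eta_1^{2/3}$ and \eqref{eq:mass}, it proves (b).
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:landscape}}
\begin{proof}
On the support of $\cut$, the functions $P$ and $\|z-\hat\tau_Z\|^2$ have $C^3$ norm at most $C$.
This uses Lemma~\ref{lem:select}(a), the disjoint supports, and $\omega H\le1$. For $\|u\|\le2$, the
$C^3$ norm of $V$ there is at most $CJ^3$, and that of $\cut$ is at most $CJ^3$. On a regular draw,
the wells of a level have disjoint supports, and so do its gates. Also $n/(n-|Z|)\le2$. So the last
inner sum of \eqref{eq:instance} has $C^3$ norm at most $CJ^6$ at each level. Let $C_G=CJ^6$ exceed,
by at least $1$, the total contribution of these sums to the first two derivatives in any one block.
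Set $\Lambda=400C_G^3/\omega_2^2$, which is bounded by a fixed power of $J$.

(a) The $k$-th bracket of \eqref{eq:instance} depends only on $x^k$ and $z^{k-1}$. Its derivatives of
orders $1$ to $3$ are bounded by a fixed power of $J$. Brackets of the same parity involve disjoint
variables, which gives the three derivative bounds. The walls are non-negative, vanish at $0$, and
do not depend on $i$. The other terms are bounded by a fixed power of $J$ per level. This gives the
last two bounds.

(b) Let $x$ be $(1/\Gamma)$-critical for $F$.

\emph{Step 1: the blocks are bounded.} If $\|v\|\ge r_v+1$, the wall of $v$ has gradient of norm
$\Lambda>C_G$, and no well contributes to the gradient in $v$. This is impossible. So
$\|v\|<r_v+1$ for every block, and $\cut=1$ near $x$.

\emph{Step 2: the wells.} Call $z^k$ \emph{captured} if it is within $1/8$ of a token of level $k$.
Suppose instead that it is at distance $\rho\in(1/8,1/2)$ from such a token, and put
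$\sigma=1-4\rho^2$. The wall vanishes there. The first two radial derivatives of the well are
\[
32\Lambda\rho\sigma^3\qquad\text{and}\qquad32\Lambda\sigma^3-768\Lambda\rho^2\sigma^2 .
\]
The gradient condition gives $4\Lambda\sigma^3\le C_G$. Hence $\sigma\le1/5$ and $\rho^2\ge1/5$. The
second derivative is then at most $-100\Lambda\sigma^2$, so the Hessian condition gives
$\sigma^2\le C_G/(100\Lambda)$. The gradient of the well is therefore at most
$C_G^{3/2}\Lambda^{-1/2}=\omega_2/20$. We conclude that if $z^k$ is not captured, then all gates
vanish near $z^k$, and the wells contribute at most $\omega_2/20$ to the gradient in $z^k$.

\emph{Step 3: induction over the levels.} Suppose that $z^{k-1}$ is captured by $\tau_Z$, or that
$k=1$ and $Z=\emptyset$. We show that $z^k$ is captured. Near $x$, the terms of $F$ that involve the
blocks $(t,y,s)$ of level $k$ are their walls and
\[
V(t,y;\bar u_Z,\beta_Z)+\omega_1P+\omega_2\|z^k-\hat\tau_Z\|^2 .
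\]
Replace $\beta_Z$ by $\|\bar u_Z\|^2$ and drop the last two terms. This changes the first two
derivatives by at most $C(\gamma/\Gamma+\omega_1+\omega_2)\le\eta_V/2$. Since $\beta_Z\le3/2$, we
have $\|\bar u_Z\|\le3/2$. Lemma~\ref{lem:amp} now gives $\chi(y_J)=1$ and
$\|p(y_J)-\bar u_Z\|\le1/10$.

Next, $s$ is critical for $P+W/\omega_1$ with tolerance $(1/\Gamma+C\omega_2)/\omega_1\le\eta_P$. By
Lemma~\ref{lem:select}, there are $j$ and $\theta\in\mathcal G_j$ with $\psi_j(s)=1$,
$\varphi_\theta(y_J)\ge0.99$ and $\|\theta-\bar u_Z\|\le0.15$. Then $\|\theta\|\le2$ and
$\ip\theta{u_Z}\ge0.9-0.15\cdot1.1>1/2$. So $Z'=\lab_Z(\theta)$ is a node of level $k$, and
$\|\hat\tau_Z-\tau_{Z'}\|\le0.01$.

Suppose $z^k$ were not captured. By Step 2, the gradient in $z^k$ would be within $\omega_2/20$ of
$2\omega_2(z^k-\hat\tau_Z)+\nabla W(z^k)$. By \eqref{eq:wall},
\[
2\omega_2\|z^k-\hat\tau_Z\|\le1/\Gamma+\omega_2/20\le\omega_2/10 .
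\]
Then $\|z^k-\tau_{Z'}\|\le0.06$, a contradiction. The case $k=K$ proves (b).
\end{proof}

\section{Proof for the sub-sample complexity}
There are at most $(K+1)n^{KN}\le n^{2KN}$ nodes, and $\log n\le J$. We take $C_2$ large in
$\Gamma=J^{C_2}$. In the next two proofs, the random seed of the method is fixed.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:token}}
\begin{proof}
Fix a node $Z'\ne\emptyset$ and all random vectors except $\tau_{Z'}$. Consider a modified run in
which the well and the gate of $Z'$ are deleted, and $\tau_{Z'}$ is replaced by $0$ in every
$\hat\tau_Z$. This run does not depend on $\tau_{Z'}$.

Suppose a query neither touches nor names $Z'$. Then the well and the gate of $Z'$ vanish near the
query point. If $\tau_{Z'}$ occurs in some $\hat\tau_Z$ near that point, then $Z$ is not touched, so
its gate vanishes there too. The query therefore receives the same answer in both runs.

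Consequently, if $Z'$ is touched without having been named earlier, then one of the at most $Q+1$
points of the modified run touches it. A fixed vector is within $1/2$ of $\tau_{Z'}$ only if their
angle is at most $30^\circ$, which has probability at most $e^{-cm}$. By \eqref{eq:m}, the total
failure probability is at most $n^{2KN}(Q+1)e^{-cm}\le0.01$.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:trace}}
\begin{proof}
Fix a node $Z$ of level $k-1<K$, all tokens, and the Gaussian vectors of all other nodes. Let $X$ be
the matrix whose row $0$ is $u_Z$ and whose other rows are the $\xi_{Z,i}$ for $i\notin Z$. For
$w\in\Pi_Z\R^n$, write $\hat w=\big(\sum_iw_i,(w_i)_{i\notin Z}\big)$. By \eqref{eq:instance}, the
answer to a query $(S,x)$ depends on $X$ only through two quantities:
\begin{itemize}
\item the vector $\sum_{i\in S,\,i\notin Z}(u_Z+\xi_{Z,i})=X^\top\hat w$, where $w=\Pi_Z\mathbf 1_S$;
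\item the label $\lab_Z(\theta)$ of the one grid point $\theta$, if any, that $x$ selects at level $k$.
\end{itemize}

A label has at most $2n^N$ possible values. For each of the at most $(2n^N)^Q$ sequences of values,
consider the run in which the $q$-th query is answered using the $q$-th value in place of the true
label. The real run is one of these runs.

Fix such a run and a query in it. The matrix $X$ has been observed only through vectors
$X^\top\hat w$, with each $w$ chosen from earlier observations. Let $\Pi$ be the orthogonal
projection onto the span of these vectors $\hat w$. By rotational invariance and induction on the
queries, conditionally on the observations, $(I-\Pi)X$ has the law of $(I-\Pi)X'$ for a fresh copy
$X'$ of $X$. The point $\theta$ selected by the query is determined by the observations. So, if
$\|\theta\|\le2$, the vector $\rho=(I-\Pi)X\theta$ is conditionally a centered Gaussian with
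covariance at most $4I/m$.

Put $\eta=1/(16\sqrt N)$. For a fixed set $\mathcal I$ of at most $N$ coordinates, Gaussian
concentration and \eqref{eq:m} give $\Pr(\|\rho_{\mathcal I}\|>\eta)\le e^{-cm/N}$. We take a union
bound over nodes, sequences, queries and sets $\mathcal I$. The failure probability is at most
\[
n^{2KN}(2n^N)^Q\,Q\,(n+2)^N\exp(-c\Gamma^3KQN)\le0.01 .
\]

Outside this event, suppose that a query of the real run names $Z'=Z\cup A$ from $Z$, using the grid
point $\theta$. Then $\|\theta\|\le2$ and $\ip\theta{u_Z}\ge1/2$. We have $X\theta=\hat w+\rho$ for
some $w\in\Pi_Z\mathcal V$. Since the method uses at most $N$ indices, the support $\mathcal D$ of
$w$ has at most $N$ elements. Row $0$ gives $\sum_iw_i\ge1/2-\eta\ge1/4$, and therefore
\[
\|w\|\ge\frac1{4\sqrt N}=4\eta .
\]
Write $o_i=\ip\theta{\xi_{Z,i}}=w_i+\rho_i$. The set $A$ holds the $N$ largest values of $|o_i|$, and
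$|\mathcal D\setminus A|\le|A\setminus\mathcal D|$. Hence
$\|o_{\mathcal D\setminus A}\|\le\|o_{A\setminus\mathcal D}\|=\|\rho_{A\setminus\mathcal D}\|\le\eta$.
It follows that
\[
\|\Pi_{Z'}w\|=\|w_{\mathcal D\setminus A}\|
\le\|o_{\mathcal D\setminus A}\|+\|\rho_{\mathcal D\setminus A}\|\le2\eta\le\|w\|/2 .\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:lattice}}
\begin{proof}
Let $L_0\subset\mathbb Z^n$ be the lattice generated by the given vectors, and let
$L_k=\Pi_{Z_k}L_0$. Then $L_{k+1}=\Pi_{Z_{k+1}}L_k$. Let $\operatorname{vol}(L)$ be the covolume of a
lattice in its span, with $\operatorname{vol}(\{0\})=1$. Every sublattice of $\mathbb Z^n$ has
covolume at least $1$, because its Gram determinant is a positive integer. Applying Hadamard's
inequality to a maximal independent set of generators gives $\operatorname{vol}(L_0)\le N^T$.

Suppose $L_{k+1}$ and $L_k$ have the same rank. On the span of $L_k$, all singular values of
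$\Pi_{Z_{k+1}}$ are at most $1$, and by hypothesis the smallest is at most $1/2$. So
$\operatorname{vol}(L_{k+1})\le\operatorname{vol}(L_k)/2$.

Suppose instead that the rank drops. Let $L'=L_k\cap\ker\Pi_{Z_{k+1}}$, and let $L''$ be the
projection of $L_k$ onto the orthogonal complement of $L'$. The sublattice $L'$ is primitive, so
$\operatorname{vol}(L_k)=\operatorname{vol}(L')\operatorname{vol}(L'')\ge\operatorname{vol}(L'')$.
The contraction $\Pi_{Z_{k+1}}$ maps $L''$ bijectively onto $L_{k+1}$. So
$\operatorname{vol}(L_{k+1})\le\operatorname{vol}(L_k)$.

The rank drops at most $T$ times, and the first case occurs at most $T\log_2N$ times.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Put $r=\Gamma^2\sqrt\eps$ and $K=\lfloor r^{-3}\rfloor$, and define $m$ by \eqref{eq:m}. Take the
constant $C$ of the theorem large in terms of $C_2$. The hypothesis on $T$ gives
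\begin{equation}\label{eq:K}
K>T(1+\log_2N),
\end{equation}
and in particular $r\le1$. Since $K\le\eps^{-3/2}$, we have $n\ge2KN$. The construction has
$\mathcal O(KmJ^2)=\mathcal O(J^2\Gamma^3\eps^{-3}QN^2)$ variables, which is at most $d$. In
particular $m\le d$. We add unused coordinates to reach dimension $d$, and set
\[
f_i(x)=\frac{r^3}{\Gamma}F_i(x/r).
\]
A method for the $f_i$ is a method for the $F_i$ after rescaling.

Regularity consists of $\mathcal O(n^{4KN+1})$ conditions. By Gaussian and spherical concentration,
each fails with probability at most $\mathcal O(e^{-cm/\Gamma^2})$. By \eqref{eq:m}, the draw is
regular with probability at least $0.99$. For a regular draw, Lemma~\ref{lem:landscape}(a) gives
\[
\|\nabla^3f_i\|\le1,\quad\|\nabla^2f_i\|\le r\le1,\quad\|\nabla f_i\|\le r^2\sqrt K\le1,\quad
|f_i-f|\le r^3K\le1,\quad f(0)-\inf f\le1 .
\]
If $x$ is $\eps$-optimal for $f$, then $\|\nabla F(x/r)\|\le\Gamma^{-3}$ and
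$\nabla^2F(x/r)\succeq-\Gamma^{-1}I$. So $x/r$ is $(1/\Gamma)$-critical for $F$.

Suppose that the draw is regular, the conclusions of Lemmas~\ref{lem:token} and~\ref{lem:trace}
hold, and the output is $\eps$-optimal. By Lemma~\ref{lem:landscape}(b), the output touches a node
$Z_K$ of level $K$. By Lemma~\ref{lem:token}, some query named $Z_K$ from a node $Z_{K-1}$. That
query touches $Z_{K-1}$, so the argument can be repeated. We obtain nodes
$\emptyset=Z_0\subset Z_1\subset\dots\subset Z_K$, each non-empty one named from its predecessor. By
Lemma~\ref{lem:trace}, each consecutive pair halves $\mathcal V$. Since
$\|\mathbf 1_S\|\le|S|\le N$, Lemma~\ref{lem:lattice} gives $K\le T(1+\log_2N)$. This contradicts
\eqref{eq:K}.

So the probability that the draw is regular and the output is $\eps$-optimal is at most $0.02$. By
averaging, there is a regular draw on which the method succeeds with probability at most
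$0.02/0.99<1/10$.
\end{proof}

\end{document}
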